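# Purity Estimation and Mixedness Testing with Bounded Quantum Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating the purity of a $d$-dimensional state to constant relative error takes $\Theta(d^{3/2})$ copies when no quantum information is kept between copies, and $\Theta(d)$ copies with collective measurements. We determine the tradeoff between these extremes. Our algorithms receive copies one at a time, have unlimited classical memory, and keep $q$ qubits that never have to be measured or reset. For every $q$, the copy complexity is

$$\widetilde\Theta\Big(\min\Big\{\frac{d^{3/2}}{q^{1/4}},\ \frac{d^2}{q}\Big\}+d\Big),$$

and the same holds for mixedness testing at constant precision. A memory of size polynomial in the number of qubits of the state therefore saves only polylogarithmic factors in $d$.

We also show that mixedness testing at precision $\varepsilon$ takes $\widetilde\Theta(d^{3/2}/(q^{1/4}\varepsilon^2)+d/\varepsilon^2)$ copies whenever $q\le d^{2/3}$ or $\varepsilon\le1/d$. State tomography takes $\widetilde\Theta(d^3/(\sqrt q\,\varepsilon^2)+d^2/\varepsilon^2)$ copies for all $q$ and all small $\varepsilon$.

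Earlier lower bounds for these tasks require either a memory smaller than one copy or measurements in separate batches. Our main tool removes both restrictions. It is an extension of the Gill–Massar inequality: $q$ qubits of memory raise the Fisher information obtainable per copy by a factor of only $\widetilde O(\sqrt q)$.

## 1 Introduction

Lee and Wadhwa [LW26] recently found the copy complexity of estimating $\operatorname{tr}(\rho^2)$ to relative error with incoherent measurements. At constant precision it is $\Theta(d^{3/2})$, compared with $\Theta(d)$ for collective measurements [AISW20]. The same gap occurs in mixedness testing [OW15, BCL20, CHLL22], and tomography has a gap of $d^3$ against $d^2$ [HHJWY17, OW16, CHLLS23].

These results compare a learner with no quantum memory to one with an unlimited amount. A small quantum computer attached to an experiment is neither. It can hold some qubits coherently and let each new copy interact with them.

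**Definition 1.1 (Bounded quantum memory).** A *$q$-qubit algorithm* holds a classical record of unlimited size and a quantum register $M$ of dimension at most $2^q$. In step $k=1,\dots,n$ it receives a fresh copy $A_k$ of $\rho$ and applies an arbitrary instrument from $M\otimes A_k$ to $M$. The instrument may depend on the record so far, and its outcome $Y_k$ is appended to the record. The output is a function of $Y=(Y_1,\dots,Y_n)$.

We study three tasks, each to be solved with probability at least $2/3$:

- *Purity estimation:* output $\hat P$ with $|\hat P-\operatorname{tr}\rho^2|\le\varepsilon\operatorname{tr}\rho^2$.
- *Mixedness testing:* distinguish $\rho=I/d$ from $\|\rho-I/d\|_1\ge\varepsilon$.
- *Tomography:* output $\hat\rho$ with $\|\hat\rho-\rho\|_1\le\varepsilon$.

The known memory tradeoffs for purity concern additive error, and they end at $q\approx\log_2d$, where a swap test becomes available [CGY24, GHYZ24, LLTQL26]. For larger $q$ we know of no lower bound for our three tasks beyond those for collective measurements.

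> **Question 1.** *How much quantum memory is needed to obtain the advantage of collective measurements?*

Another line of work allows joint measurements on batches of $t$ copies, with only classical information passed between batches [CLL24, PSW25, KLMR26, NZ26, WC26]. Lower bounds in that model do not apply to Definition 1.1, because a small register can entangle the measurement across all $n$ copies. The difference can be exponential. Some nonlinear functionals $\operatorname{tr}(\rho^kO)$ are exponentially hard for small batches [YLD25], although one stored copy and a control qubit suffice for every $k$ [YS21]. A similar register can simulate $e^{-i\rho\tau}$ [LMR14].

> **Question 2.** *Can a memory that stays coherent for the whole experiment outperform batches of the same size on these tasks?*

### 1.1 Our results

Throughout, $d$ exceeds an absolute constant, $\varepsilon$ is below an absolute constant, and $q\ge1$. Tildes hide fixed powers of $\log(d/\varepsilon)$. Our first theorem gives the whole tradeoff at constant precision.

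**Theorem 1.2 (Constant precision).** For fixed $\varepsilon$ and every $q$, the copy complexity of both purity estimation and mixedness testing with $q$-qubit algorithms is

$$\widetilde\Theta\Big(\min\Big\{\frac{d^{3/2}}{q^{1/4}},\ \frac{d^2}{q}\Big\}+d\Big).$$

Reaching the collective rate thus takes $\widetilde\Theta(d)$ qubits, exponentially more than one copy occupies. Theorem 1.2 is the constant-$\varepsilon$ case of the next two results.

**Theorem 1.3 (Mixedness testing).** The copy complexity of mixedness testing with $q$-qubit algorithms is at most

$$\widetilde O\Big(\min\Big\{\frac{d^{3/2}}{q^{1/4}\varepsilon^2},\ \frac{d^2}{q\varepsilon^4}\Big\}+\frac d{\varepsilon^2}\Big)$$

and at least

$$\widetilde\Omega\Big(\min\Big\{\frac{d^{3/2}}{q^{1/4}\varepsilon^2},\ \frac{d^2}{q\varepsilon^2}+\frac{d^{5/3}}{q^{2/3}\varepsilon^{8/3}}\Big\}+\frac d{\varepsilon^2}\Big).$$

It is therefore $\widetilde\Theta\big(d^{3/2}/(q^{1/4}\varepsilon^2)+d/\varepsilon^2\big)$ if $q\le d^{2/3}$, if $\varepsilon\le d^{1/4}q^{-5/8}$, or if $q\ge d^2$. These cases cover every $q$ when $\varepsilon\le1/d$.

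**Theorem 1.4 (Purity estimation).** The copy complexity of purity estimation with $q$-qubit algorithms is at most

$$\widetilde O\Big(\min\Big\{\frac{d^{3/2}}{q^{1/4}\varepsilon}+\frac{d}{\sqrt q\,\varepsilon^2},\ \frac{d^2}{q\varepsilon^2}\Big\}+\frac d\varepsilon+\frac{\sqrt d}{\varepsilon^2}\Big)$$

and at least

$$\widetilde\Omega\Big(\min\Big\{\frac{d^{3/2}}{q^{1/4}\varepsilon},\ \frac{d^2}{q\varepsilon}\Big\}+\frac d\varepsilon+\frac{\sqrt d}{\varepsilon^2}\Big).$$

In particular, it is $\widetilde\Theta(d^{3/2}/(q^{1/4}\varepsilon))$ when $q\le d^{2/3}$ and $\varepsilon\ge d^{-1/2}q^{-1/4}$.

The same method settles tomography for all parameters.

**Theorem 1.5 (Tomography).** The copy complexity of tomography with $q$-qubit algorithms is

$$\widetilde\Theta\Big(\frac{d^3}{\sqrt q\,\varepsilon^2}+\frac{d^2}{\varepsilon^2}\Big).$$

The following table collects the answers to Question 1.

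| Task | Collective rate | Qubits needed to reach it |
|---|---|---|
| Purity estimation or mixedness testing, constant $\varepsilon$ | $d$ | $\widetilde\Theta(d)$ |
| Mixedness testing, $\varepsilon\le1/d$ | $d/\varepsilon^2$ | $\widetilde\Theta(d^2)$ |
| Tomography | $d^2/\varepsilon^2$ | $\widetilde\Theta(d^2)$ |

All our upper bounds use batches. Wherever the bounds match, the answer to Question 2 is therefore no, up to logarithms.

Two gaps remain. For $d^{2/3}<q<d^2$, Theorem 1.3 is not tight at intermediate precision. Theorem 1.4 also leaves intermediate precisions open, and in particular we have not extended the $\Omega(\min\{d/\varepsilon^2,d^2/\varepsilon\})$ bound of [LW26] to algorithms with memory.

### 1.2 Technical overview

#### 1.2.1 Our estimators

We use two estimators, and the better one changes at $q\approx d^{2/3}$ when $\varepsilon$ is constant. The first follows the two-stage design of [LW26]: form a preliminary estimate of $\rho$, then measure that estimate as an observable on fresh copies. Memory is used only in the first stage, where we run the unbiased batch estimator of [PSW25, PSTW25]. The second estimator averages swap operators within batches.

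#### 1.2.2 Lower bound ideas

**Fisher information as a sum over pairs:** The score of the record is a sum of $n$ vectors, one for each copy. Without memory these are martingale differences, and the trace of the Fisher information is $O(n)$ in our normalization. With memory, a late outcome can reveal information about an early copy. We must then control all the inner products $g_{st}$ between the contributions of copies $s$ and $t$.**A cut inequality:** We purify the inputs, run the algorithm, and regenerate $n$ copies from its output by a recovery channel. The number $g_{st}$ becomes a correlation between the purification of input $s$ and regenerated copy $t$.

For any time $k$, the regenerated copies after $k$ are independent of the record up to $k$. Their mutual information with the earlier purifications is therefore at most $2q$, however long the record is. Each of the two groups is itself in a product state, so this budget is shared among pairs:

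$$\sum_{s\le k<t}g_{st}^2=O(q).$$

Summing over $k$ and applying Cauchy–Schwarz bounds the Fisher trace by $O(n\sqrt{q\log n})$.

**From estimation to testing:** We use the Gaussian perturbation of $I/d$ from [LW26], with parameter $\theta$. In one step, the relative entropy between this mixture and the null grows by at most the correlation between the next copy and everything the algorithm holds. We bound that correlation by $\widetilde O(\varepsilon^2/d^2)\cdot I(\theta:YM)$. The memory contributes at most $q$ to this information, and the record contributes $\widetilde O(n\varepsilon^2\sqrt q/d)$. These two contributions give the two branches of Theorem 1.2.

**High precision:** For small $\varepsilon$, charging a full bit to each memory qubit is wasteful. Appendix A bounds the quantum Fisher information of the record and the memory together.

### 1.3 Related work

**Limited entanglement.** Chen, Li and Liu [CLL24] introduced the tradeoff for tomography with $t$-copy batches. The optimal upper bound is in [PSW25], and matching adaptive lower bounds are in [KLMR26, NZ26]. We pass from Fisher information to mutual information through a log-Sobolev inequality, as in [KLMR26]. Wadhwa and Chen [WC26] proved an $\Omega(d^{3/2}/(t^{1/4}\varepsilon^2))$ certification bound for non-adaptive batches when $\varepsilon=O(d^{-3/2}t^{-7/4})$. They also record the batched form of the swap tester of [BOW19] that we use.

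**Limited memory.** Lower bounds with bounded quantum memory and free classical memory were developed in [CCHL21] and, for purity, in [CGY24, GHYZ24, LLTQL26]. Liu, Raz and Zhan [LRZ23] study classical samples with both kinds of memory bounded. Our step-by-step information accounting parallels classical streaming bounds for uniformity testing [DGKR19]. There the memory limits all the information that is kept, whereas here the unbounded record needs a separate argument.

**Tools.** The memoryless Fisher bound is due to Gill and Massar [GM00]. Our recovery channel is a variant of the averaged Petz maps of [JRSWW18]. Lemma 5.2(a) is an entropic relative of the matrix Fourier inequalities of [BRW08]. Conditioning on a random set of measured systems, as in Appendix A, follows Brandão and Harrow [BH13].

## 2 Preliminaries

Logarithms are natural unless a base is shown, $\|\cdot\|_p$ is the Schatten norm, and $\lesssim$ hides an absolute constant. We write $N=d^2-1$ and $\ell=\log(2dn)$, and fix an orthonormal basis $V_1,\dots,V_N$ of the traceless Hermitian matrices.

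In lower bounds we take the algorithm's outcome sets to be finite. This loses nothing. After rounding the output to a finite set, Carathéodory's theorem, applied one step at a time, gives finite instruments with the same overall POVM.

We write $D(\cdot\|\cdot)$ for relative entropy and $I$ for mutual information. We use data processing, the chain rule, Pinsker's inequality $\|\alpha-\beta\|_1^2\le2D(\alpha\|\beta)$, and the following standard facts.

**Fact 2.1.**

(a) If $Y$ is classical and $\dim M\le2^q$, then $I(A:M|Y)\le2q$. If $A$ is also classical, then $I(A:M|Y)\le q$.

(b) If the marginal on $A_1,\dots,A_m$ is a product state, then $\sum_iI(A_i:B)\le I(A_1\cdots A_m:B)$.

Operators associated with a state $\omega$ are always restricted to its support. Define

$$\mathcal L_\omega(X)=2\int_0^\infty e^{-u\omega}Xe^{-u\omega}\,du,\qquad\langle X,X'\rangle_\omega=\operatorname{tr}\big(X\mathcal L_\omega(X')\big).$$

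In an eigenbasis of $\omega$, the map $\mathcal L_\omega$ multiplies entry $(i,j)$ by $2/(\omega_i+\omega_j)$. It is completely positive and self-adjoint, and $\mathcal L_\omega(\omega)=I$. For Hermitian $X$,

$$\|X\|_\omega^2=\max_{O=O^\dagger}\ \big\{2\operatorname{tr}(XO)-\operatorname{tr}(\omega O^2)\big\},\tag{2.1}$$

with maximizer $O=\mathcal L_\omega(X)$. Hence $\|X\|_\omega^2$ is jointly convex in $(X,\omega)$. This is the quantum Fisher metric, and it reduces to the classical one for diagonal matrices.

**Lemma 2.2.** If $\operatorname{tr}X=0$ and $-\omega/2\preceq X\preceq\omega/2$, then for every $\kappa\ge1$,

$$D(\omega+X\,\|\,\omega)\le(1+\log\kappa)\|X\|_\omega^2+1/\kappa.$$

*Proof.* By operator concavity, $\log(\omega+X)-\log\omega$ is at most the derivative of the logarithm at $\omega$ in direction $X$. Taking the trace against $\omega+X$ gives

$$D(\omega+X\|\omega)\le\sum_{i,j}|X_{ij}|^2\,\frac{\log\omega_i-\log\omega_j}{\omega_i-\omega_j}.$$

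For $x\ge y>0$ and $r=x/y$, the inequalities $\log r\le r-1$ and $\log r\le\log\kappa+r/\kappa$ give

$$\frac{\log r}{x-y}\le\frac{2+\log r}{x+y}\le\frac{2+\log\kappa}{x+y}+\frac1\kappa\Big(\frac1x+\frac1y\Big).$$

The last term contributes $(2/\kappa)\operatorname{tr}(X\omega^{-1}X)$. This is at most $1/\kappa$, since $\|\omega^{-1/2}X\omega^{-1/2}\|_\infty\le1/2$. ∎

## 3 Estimators

A $q$-qubit algorithm can measure $t=1+\lfloor q/\lceil\log_2d\rceil\rfloor$ copies jointly. The upper bound in Theorem 1.5 is then the $O(d^3/(\sqrt t\varepsilon^2)+d^2/\varepsilon^2)$ bound of [PSW25]. The other upper bounds come from the next theorem.

**Theorem 3.1.** With adaptive measurements on at most $t$ copies at a time, mixedness testing and purity estimation take, respectively,

$$O\Big(\min\Big\{\frac{d^{3/2}}{t^{1/4}\varepsilon^2},\frac{d^2}{t\varepsilon^4}\Big\}+\frac d{\varepsilon^2}\Big)\quad\text{and}\quad O\Big(\min\Big\{\frac{d^{3/2}}{t^{1/4}\varepsilon}+\frac d{\sqrt t\varepsilon^2},\frac{d^2}{t\varepsilon^2}\Big\}+\frac d\varepsilon+\frac{\sqrt d}{\varepsilon^2}\Big)$$

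copies.

Put $\Delta=\rho-I/d$ and $x=\operatorname{tr}\Delta^2=\operatorname{tr}\rho^2-1/d$. Both tasks reduce to estimating $x$.

**Lemma 3.2.** Let $n$ be a multiple of $t$. There are unbiased estimators $Z_1$ and, if $t\ge2$, $Z_2$ of $x$ that use at most $2n$ copies and satisfy

$$\operatorname{Var}Z_1\lesssim\frac{x/d+x^{3/2}+x/\sqrt t}{n}+\frac{1+dx+d/\sqrt t}{n^2},\qquad\operatorname{Var}Z_2\lesssim\frac{x/d+x^{3/2}+1/t}{n}.$$

*Proof of Theorem 3.1.* In mixedness testing, either $x=0$ or $x\ge x_0=\varepsilon^2/d$. By Chebyshev's inequality, it suffices to make the variance a small multiple of $\max\{x,x_0\}^2$. The worst case is $x=x_0$. It requires

$$n=O\Big(\frac{d^{3/2}}{t^{1/4}\varepsilon^2}+\frac d{\varepsilon^2}+t\Big)\ \text{ for }Z_1,\qquad n=O\Big(\frac{d^2}{t\varepsilon^4}+\frac d{\varepsilon^2}+t\Big)\ \text{ for }Z_2.$$

The additive $t$ is absorbed if $t\le d/\varepsilon^2$. Otherwise, use $Z_2$ with batches of size $\lceil d/\varepsilon^2\rceil$.

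For purity estimation, put $P=x+1/d$. We have $x/d+x^{3/2}\le2\sqrt dP^2$, $x\le dP^2$, and $1\le1+dx\le d^2P^2$. Therefore

$$\frac{\operatorname{Var}Z_1}{P^2}\lesssim\frac{\sqrt d+d/\sqrt t}n+\frac{d^2+d^3/\sqrt t}{n^2},\qquad\frac{\operatorname{Var}Z_2}{P^2}\lesssim\frac{\sqrt d+d^2/t}n.$$

Choose $n$ to make one of these a small multiple of $\varepsilon^2$. If $t>d/\varepsilon$, use $Z_2$ with batches of size $\lceil d/\varepsilon\rceil$.

When $t=1$, the first entry of each minimum is within a constant factor of that minimum, so $Z_2$ is not needed. ∎

We turn to the variance bounds.

*Proof of Lemma 3.2.* By [PSW25, Theorem 1.4] or [PSTW25, Theorem 1.9], some measurement on $t$ copies yields a Hermitian $\hat\rho$ with $\mathbb E\hat\rho=\rho$ and

$$\operatorname{Var}[\operatorname{tr}(H\hat\rho)]\le\frac{2\operatorname{tr}(\rho H^2)}t+\frac{2\operatorname{tr}(H^2)}{t^{3/2}}\quad\text{for all Hermitian }H.\tag{3.1}$$

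Average $n/t$ such estimates and subtract $I/d$ to obtain $\hat\Delta=\Delta+E$. Measure the observable $\hat\Delta$ on $n$ fresh copies. Let $Z_1$ be the sample mean minus $\operatorname{tr}(\hat\Delta)/d$.

Then $\mathbb E[Z_1|\hat\Delta]=\operatorname{tr}(\Delta\hat\Delta)$, so $Z_1$ is unbiased. The law of total variance and (3.1) give

$$\operatorname{Var}Z_1\le\frac{2\operatorname{tr}(\rho\Delta^2)+2x/\sqrt t}n+\frac{\operatorname{tr}(\rho\Delta^2)+\mathbb E\operatorname{tr}(\rho E^2)}n.$$

In an eigenbasis of $\rho$ with eigenvalues $\lambda_i$, (3.1) gives $\mathbb E|E_{ij}|^2\le(\lambda_i+\lambda_j+2/\sqrt t)/n$. Hence $\mathbb E\operatorname{tr}(\rho E^2)\le(2+dx+2d/\sqrt t)/n$. The first bound follows because $\operatorname{tr}(\rho\Delta^2)\le x/d+x^{3/2}$.

For $Z_2$, measure the average of the $\binom t2$ swap operators in each batch. Average over batches and subtract $1/d$. Writing $P_j=\operatorname{tr}\rho^j$, one batch has mean $P_2$ and variance

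$$\frac{4(t-2)(P_3-P_2^2)+2(1-P_2^2)}{t(t-1)}.$$

Finally, $P_3-P_2^2$ is the variance of the observable $\Delta$ in the state $\rho$, so it is at most $\operatorname{tr}(\rho\Delta^2)$. ∎

## 4 Fisher information with bounded memory

Call $\rho$ *balanced* if $I/(2d)\preceq\rho\preceq3I/(2d)$. Fix a balanced $\rho$ and a $q$-qubit algorithm on $n$ copies.

Let $B$ be either the record $Y$ or the record together with the final memory, $YM$. Let $\mathcal E$ be the channel from the inputs to $B$. Define $\sigma=\rho^{\otimes n}$, $\omega=\mathcal E(\sigma)$, and

$$\partial_{s,a}\omega=\mathcal E\big(\rho^{\otimes(s-1)}\otimes V_a/d\otimes\rho^{\otimes(n-s)}\big),\qquad g^B_{st}=\sum_{a=1}^N\langle\partial_{s,a}\omega,\partial_{t,a}\omega\rangle_\omega.$$

From here on, $s$ and $t$ index copies. The trace of the Fisher information for the family $\rho+\sum_a\theta_aV_a/d$ at $\theta=0$ is

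$$F_B(\rho)=\sum_a\Big\|\sum_s\partial_{s,a}\omega\Big\|_\omega^2=\sum_{s,t}g_{st}^B.$$

**Theorem 4.1.** For every balanced $\rho$ and every $q$-qubit algorithm on $n$ copies:

(a) $F_Y(\rho)\le\sum_{s,t}|g^Y_{st}|\lesssim n\sqrt{q\ell}$.

(b) $F_{YM}(\rho)\lesssim n\sqrt{q\ell}+q\ell\,(d+\sqrt{nd})$.

Part (b) is needed only for the $\varepsilon^{-8/3}$ term in Theorem 1.3, and is proved in Appendix A. Both parts rest on the following construction.

### 4.1 The cut inequality

Take transposes in an eigenbasis of $\rho$. Purify input $A_s$ with a reference $R_s$, using the vector $\sum_i|i\rangle\otimes\rho^{1/2}|i\rangle$. Set

$$W_a=(d\rho)^{-1/2}V_a(d\rho)^{-1/2}.$$

Then

$$\rho^{1/2}W_a\rho^{1/2}=V_a/d,\qquad\operatorname{tr}(\rho W_a)=0,\qquad\Big\|\sum_au_aW_a\Big\|_2\le2\|u\|_2.\tag{4.1}$$

If $\Psi$ is the joint state of the references and $B$, then

$$\partial_{s,a}\omega=\operatorname{tr}_R\big[(W_a^T)_{R_s}\Psi\big].\tag{4.2}$$

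Define a map from $B$ to new systems $A'_1,\dots,A'_n$ by

$$\mathcal R(X)=\sigma^{1/2}\,\mathcal E^\dagger(\mathcal L_\omega(X))\,\sigma^{1/2}.$$

It is completely positive. It preserves trace, because $\operatorname{tr}\mathcal R(X)=\operatorname{tr}(\omega\mathcal L_\omega(X))=\operatorname{tr}X$. Since $\sigma$ has full rank, every output of $\mathcal E$ lies in the support of $\omega$, and so $\mathcal R(\omega)=\sigma$.

By (4.1), $\operatorname{tr}[(W_a)_{A'_t}\mathcal R(X)]=\langle\partial_{t,a}\omega,X\rangle_\omega$. With $\Xi=(\mathrm{id}\otimes\mathcal R)(\Psi)$, equation (4.2) therefore gives

$$g_{st}^B=\operatorname{tr}\Big[\Xi_{R_sA'_t}\sum_aW_a^T\otimes W_a\Big].\tag{4.3}$$

When $B=Y$, the channel $\mathcal R$ prepares a state determined by a classical string. Preparing the transpose of that state is also a channel. In this case we call the resulting joint state $\Xi^*$.

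**Lemma 4.2 (Cut inequality).** Let $I_{st}=I(R_s:A'_t)$, evaluated in $\Xi$ or, if $B=Y$, in $\Xi^*$. For every $k$,

$$\sum_{s\le k<t}I_{st}\le2q.$$

Consequently, $\sum_{s<t}\sqrt{I_{st}}\le n\sqrt{2q\ell}$.

*Proof.* Keep a copy of the classical record when applying $\mathcal R$. Let $\Pi$ project onto one value of $Y_{\le k}$. That value is produced before copy $k+1$ arrives, so $\mathcal E^\dagger(\Pi)=E\otimes I$ with $E$ acting on the first $k$ inputs. Also $\mathcal L_\omega(\Pi\omega)=\Pi$. Hence

$$\mathcal R(\Pi\omega)=\big[(\rho^{\otimes k})^{1/2}E(\rho^{\otimes k})^{1/2}\big]\otimes\rho^{\otimes(n-k)}.$$

Thus $A'_{>k}$ is independent of $Y_{\le k}$. This remains true after transposition.

Let $M_k$ be the memory after step $k$. Given $Y_{\le k}$, the systems $A'$ are produced from $M_k$ by a channel: run the remaining steps on fresh copies and then apply the recovery map. The chain rule, data processing and Fact 2.1(a) give

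$$I(R_{\le k}:A'_{>k})\le I(R_{\le k}Y_{\le k}:A'_{>k})=I(R_{\le k}:A'_{>k}\,|\,Y_{\le k})\le I(R_{\le k}:M_k\,|\,Y_{\le k})\le2q.$$

The marginals on $R_{\le k}$ and on $A'_{>k}$ are both product states. Applying Fact 2.1(b) on each side proves the first claim.

Summing over $k$ gives $\sum_{s<t}(t-s)I_{st}\le2qn$. Since $\sum_{s<t}(t-s)^{-1}\le n\ell$, Cauchy–Schwarz proves the second claim. ∎

### 4.2 Information in the record

*Proof of Theorem 4.1(a).* By (4.3), $g^Y_{st}$ is the expectation of $H=\sum_aW_a^T\otimes W_a^T$ in $\Xi^*_{R_sA'_t}$.

We have $\sum_aV_a\otimes V_a=\mathrm{SWAP}-I/d$ and $\|(d\rho)^{-1}\|_\infty\le2$, so $\|H\|_\infty\le6$. By (4.1), $H$ has expectation zero in $\rho\otimes\rho$, which is the product of the two marginals. Pinsker's inequality gives $|g^Y_{st}|\le6\sqrt{2I_{st}}$, and also $g^Y_{ss}\le6$.

Since $g^Y$ is symmetric, Lemma 4.2 yields

$$\sum_{s,t}|g_{st}^Y|\le6n+24n\sqrt{q\ell}.\qquad∎$$

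## 5 Lower bounds

### 5.1 The Gaussian instance

For $0<\eta\le1/2$, let $v=\eta^2/(64d)$. Draw $\theta\sim\mathcal N(0,vI_N)$ and put $\Theta=\sum_a\theta_aV_a$.

Let $\tilde\Theta=\sum_a\tilde\theta_aV_a$ be the Euclidean projection of $\Theta$ onto the convex set of traceless Hermitian matrices of operator norm at most $1/2$. Our instance is

$$\rho_\theta=(I+\tilde\Theta)/d.$$

It is always balanced, and the map $\theta\mapsto\tilde\theta$ is $1$-Lipschitz.

For a unit vector $u$, the variable $u^\dagger\Theta u$ is a centered Gaussian with variance at most $v$. A $1/4$-net of the sphere gives $\Pr[\|\Theta\|_\infty>r]\le2\cdot9^{2d}e^{-r^2/(8v)}$. Together with Chebyshev's inequality, this shows that with probability at least $0.99$,

$$\|\Theta\|_\infty\le\eta\quad\text{and}\quad\|\Theta\|_2^2\ge vN/2.\tag{5.1}$$

On this event $\tilde\Theta=\Theta$, and

$$\|\rho_\theta-I/d\|_1\ge\frac{\|\Theta\|_2^2}{d\|\Theta\|_\infty}\ge\frac\eta{200}.\tag{5.2}$$

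The same tail bound at $r=1/2$, with Cauchy–Schwarz, controls the effect of the projection:

$$\delta:=\mathbb E\|\tilde\theta-\theta\|_2^2\le\mathbb E\big[\|\theta\|_2^2\,\mathbf 1\{\|\Theta\|_\infty>1/2\}\big]\lesssim d\eta^2e^{-d/(3\eta^2)}.\tag{5.3}$$

We first bound what the record reveals about $\theta$. Apply the Gaussian log-Sobolev inequality $\operatorname{Ent}(f)\le\frac v2\mathbb E[\|\nabla f\|_2^2/f]$ to each likelihood $f(\theta)=\Pr[Y=y\,|\,\theta]$, and sum over $y$. The Jacobian of $\theta\mapsto\tilde\theta$ is a contraction almost everywhere, so Theorem 4.1(a) gives

$$I(\theta:Y)\le\frac v2\,\mathbb E F_Y(\rho_\theta)\lesssim vn\sqrt{q\ell}.\tag{5.4}$$

### 5.2 Distinguishing the instance from the maximally mixed state

**Proposition 5.1.** Let $Q_1$ be the law of the record on input $\rho_\theta^{\otimes n}$, averaged over $\theta$. Let $Q_0$ be its law on input $(I/d)^{\otimes n}$. For an absolute constant $C$,

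$$D(Q_1\|Q_0)\le\frac1{20}+\frac{Cn\ell}d\Big(v^2n\sqrt{q\ell}+\min\big\{vq,\ v^2q\ell(d+\sqrt{nd})\big\}+\delta\Big).$$

The proof needs a bound on how strongly the algorithm's state is correlated with the coordinates of $\theta$.

**Lemma 5.2.** Stop the algorithm after at most $n$ steps, and let $\omega_\theta$ be the state of $YM$. Put $\bar\omega=\mathbb E\omega_\theta$ and

$$S=\sum_a\big\|\mathbb E[\theta_a\omega_\theta]\big\|_{\bar\omega}^2.$$

Then (a) $S\le2v\,I(\theta:YM)$, and (b) $S\le v^2\,\mathbb EF_{YM}(\rho_\theta)$.

*Proof of Proposition 5.1.* Let $\bar\omega_k$ and $\omega_k^0$ be the states of the record and memory after $k$ steps, under the mixture and the null respectively. They have the same support because all inputs have full rank.

Under the mixture, the next copy and the algorithm are jointly in the state $\xi=\mathbb E[\rho_\theta\otimes\omega_\theta]$. Data processing gives

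$$D(\bar\omega_{k+1}\|\omega^0_{k+1})\le D(\xi\,\|\,I/d\otimes\omega_k^0)=D(\bar\omega_k\|\omega_k^0)+D(\xi\,\|\,\beta),\tag{5.5}$$

where $\beta=I/d\otimes\bar\omega_k$.

Since every $\rho_\theta$ is balanced, $-\beta/2\preceq\xi-\beta\preceq\beta/2$. Moreover,

$$\xi-\beta=\frac1d\sum_aV_a\otimes\mathbb E[\tilde\theta_a\omega_\theta],\qquad\|\xi-\beta\|_\beta^2=\frac1d\sum_a\big\|\mathbb E[\tilde\theta_a\omega_\theta]\big\|_{\bar\omega_k}^2.$$

Joint convexity implies $\|\mathbb E[f(\theta)\omega_\theta]\|_{\bar\omega_k}^2\le\mathbb Ef^2$ for real $f$. Taking $f=\tilde\theta_a-\theta_a$ shows that $\|\xi-\beta\|_\beta^2\le2(S+\delta)/d$. Lemma 2.2 with $\kappa=20n$ now gives

$$D(\xi\|\beta)\le\frac1{20n}+O\Big(\frac{\ell(S+\delta)}d\Big).$$

By Fact 2.1(a), $I(\theta:YM)\le I(\theta:Y)+q$. Lemma 5.2, equation (5.4) and Theorem 4.1(b) therefore give

$$S\lesssim v^2n\sqrt{q\ell}+\min\big\{vq,\ v^2q\ell(d+\sqrt{nd})\big\}.$$

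Sum (5.5) over $k$ and discard the final memory. ∎

*Proof of Lemma 5.2.* (a) Fix Hermitian operators $O_a$ and put $H_\theta=\sum_a\theta_aO_a-\frac v2\sum_aO_a^2$. The Gibbs variational principle gives

$$\operatorname{tr}(\omega_\theta H_\theta)\le D(\omega_\theta\|\bar\omega)+\log\operatorname{tr}\exp(\log\bar\omega+H_\theta).$$

For fixed Hermitian $H$ and independent random Hermitian $X_a$, Lieb's concavity theorem implies

$$\mathbb E\operatorname{tr}\exp\Big(H+\sum_aX_a\Big)\le\operatorname{tr}\exp\Big(H+\sum_a\log\mathbb Ee^{X_a}\Big);$$

see [Tro12, Section 3]. Here $\log\mathbb Ee^{\theta_aO_a}=vO_a^2/2$, so $\mathbb E\operatorname{tr}\exp(\log\bar\omega+H_\theta)\le1$. Averaging over $\theta$ and using Jensen's inequality,

$$\sum_a\Big(\operatorname{tr}\big(\mathbb E[\theta_a\omega_\theta]\,O_a\big)-\frac v2\operatorname{tr}(\bar\omega O_a^2)\Big)\le I(\theta:YM).$$

By (2.1), the maximum of the left side is $S/(2v)$.

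(b) Gaussian integration by parts gives $\mathbb E[\theta_a\omega_\theta]=v\,\mathbb E[\partial\omega_\theta/\partial\theta_a]$. By joint convexity,

$$S\le v^2\,\mathbb E\sum_a\|\partial\omega_\theta/\partial\theta_a\|_{\omega_\theta}^2.$$

The sum is at most $F_{YM}(\rho_\theta)$, again because the Jacobian of the projection is a contraction. ∎

### 5.3 Putting things together

The upper bounds were proved in Section 3, so only the lower bounds remain.

*Proof of Theorem 1.3.* Suppose that $n$ copies suffice. Even collective measurements need $n\gtrsim d/\varepsilon^2$ [OW15]. We may assume $n\le d^2/\varepsilon^2$, so that $\ell=O(\log(d/\varepsilon))$.

Take $\eta=200\varepsilon$. By (5.1) and (5.2), the laws $Q_1$ and $Q_0$ have total variation distance at least $1/3-0.01$. Pinsker's inequality gives $D(Q_1\|Q_0)\ge1/5$.

By (5.3), the term containing $\delta$ in Proposition 5.1 is at most $1/20$ for large $d$. Substituting $v=\Theta(\varepsilon^2/d)$ and using $n\gtrsim d$ gives

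$$1\lesssim\ell^2\left(\frac{n^2\varepsilon^4\sqrt q}{d^3}+\min\Big\{\frac{nq\varepsilon^2}{d^2},\ \frac{n^{3/2}q\varepsilon^4}{d^{5/2}}\Big\}\right).$$

If the first summand is the larger, then $n=\widetilde\Omega(d^{3/2}/(q^{1/4}\varepsilon^2))$. Otherwise both $n=\widetilde\Omega(d^2/(q\varepsilon^2))$ and $n=\widetilde\Omega(d^{5/3}/(q^{2/3}\varepsilon^{8/3}))$ hold. ∎

*Proof of Theorem 1.4.* We use the reduction in [LW26]. If $\|\rho-I/d\|_1\ge2\sqrt\varepsilon$, then $\operatorname{tr}\rho^2\ge(1+4\varepsilon)/d$. Since $(1-\varepsilon)(1+4\varepsilon)>1+\varepsilon$, a purity estimator tests mixedness at precision $2\sqrt\varepsilon$ with the same memory. Theorem 1.3 gives every term except $\sqrt d/\varepsilon^2$, which is necessary even for collective measurements [AISW20]. ∎

Theorem 1.2 follows by fixing $\varepsilon$ in these two theorems.

*Proof of Theorem 1.5.* We may assume $n\le d^3/\varepsilon^2$. Take $\eta=C_0\varepsilon$ for a large constant $C_0$. Among traceless Hermitian matrices of operator norm at most $\eta$, let $\hat\Theta$ be one closest in trace norm to $d\hat\rho-I$.

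With probability at least $0.6$, the algorithm succeeds and (5.1) holds. In that case,

$$\|\hat\Theta-\Theta\|_2^2\le\|\hat\Theta-\Theta\|_\infty\|\hat\Theta-\Theta\|_1\le2\eta\cdot2d\varepsilon\le vN/100.$$

If $Y$ were independent of $\theta$, this inequality would hold with probability at most $\Pr[\chi_N^2\le N/100]\le e^{-N}$, by Anderson's inequality and the Chernoff bound. Data processing therefore gives $I(\theta:Y)\ge0.6N-\log2$. Comparing with (5.4),

$$n\gtrsim\frac{d^3}{\varepsilon^2\sqrt{q\ell}}.$$

The term $d^2/\varepsilon^2$ is the collective lower bound of [HHJWY17]. ∎

## Appendix A: Fisher information of the record and the memory

This appendix proves Theorem 4.1(b). We keep the notation of Section 4 with $B=YM$.

Transposition is no longer a channel, so we must work with an observable of norm $O(d)$. Pairs of copies in different time blocks are still controlled by Lemma 4.2. Within a block, we compare with the classical record. Both steps use the following inequality.

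**Lemma A.1.** If $H$ is Hermitian and $\|H\|_\infty\le b$, then for any states $\alpha,\beta$,

$$|\operatorname{tr}H(\alpha-\beta)|\le2\sqrt{D(\alpha\|\beta)\operatorname{tr}(\beta H^2)}+b\,D(\alpha\|\beta).$$

*Proof.* Measuring $H$ reduces the claim to classical distributions. The variational formula for relative entropy, with $e^x\le1+x+x^2$ on $[-1,1]$, gives

$$\lambda|\operatorname{tr}H(\alpha-\beta)|\le D(\alpha\|\beta)+\lambda^2\operatorname{tr}(\beta H^2)$$

for $0<\lambda\le1/b$. Optimize over $\lambda$. ∎

Let $z_s$ be the outcome of the uniform POVM $\{d\,zz^\dagger\,dz\}$ on the reference $R_s$. Put $e_s=I(z_s:M|Y)$.

**Lemma A.2.** For every integer $m\ge1$,

$$F_{YM}\lesssim n\sqrt{q\ell}+\frac{qdn}m+(m+d)\,\ell\sum_se_s.$$

*Proof of Theorem 4.1(b).* Choose a uniform permutation $\pi$ of $[n]$ and a uniform $k\in\{0,\dots,\lfloor n/2\rfloor\}$. Let $T=\{\pi(1),\dots,\pi(k)\}$. Since $I(z_1\cdots z_n:M|Y)\le q$, the chain rule gives

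$$\mathbb E_T\sum_{s\notin T}I(z_s:M\,|\,Y,z_T)\le\frac{nq}{\lfloor n/2\rfloor+1}\le2q.\tag{A.1}$$

Conditioning on $z_T$ replaces the inputs in $T$ by fixed pure states and leaves the other inputs unchanged. Feeding in these fixed states defines a $q$-qubit algorithm on the remaining copies. Let $\omega'$ be its output state and $F'$ its Fisher trace.

Each index lies outside $T$ with the same probability $p\ge1/2$. Hence

$$\omega=\mathbb E\,\omega',\qquad\sum_s\partial_{s,a}\omega=\frac1p\,\mathbb E\sum_{s\notin T}\partial_{s,a}\omega'.$$

Joint convexity gives $F_{YM}\le4\,\mathbb EF'$. Apply Lemma A.2 to each conditioned algorithm with $m=\lceil\sqrt{nd}\rceil$, and average using (A.1). ∎

*Proof of Lemma A.2.* Divide $[n]$ into consecutive blocks of length $m$, with a possibly shorter last block.

**Pairs in different blocks.** The observable $K=\sum_aW_a^T\otimes W_a$ in (4.3) satisfies $\|K\|_\infty\le\|K\|_2\le4d$. In the state $\rho\otimes\rho$ it has mean zero and second moment at most $\|\rho\|_\infty^2\|K\|_2^2\le36$. Lemma A.1 gives

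$$|g_{st}^{YM}|\le12\sqrt{I_{st}}+4d\,I_{st}.$$

Each pair in different blocks crosses one of at most $n/m$ boundaries. By Lemma 4.2, these pairs contribute $O(n\sqrt{q\ell}+qdn/m)$ to $F_{YM}$.

**One block as an expectation.** Fix a block $J$. Put

$$F_J=\sum_{s,t\in J}g_{st}^{YM},\qquad F_J^Y=\sum_{s,t\in J}g_{st}^Y,\qquad X_a=\sum_{t\in J}(W_a)_{A'_t}.$$

Define $O_a=\mathcal R^\dagger(X_a)=\mathcal L_\omega\big(\sum_{t\in J}\partial_{t,a}\omega\big)$. These operators are block diagonal in $Y$, and $\sum_a\operatorname{tr}(\omega O_a^2)=F_J$.

Write $\hat z=(d+1)zz^\dagger-I$. If $z$ comes from the uniform POVM on any state $\tau$, then $\mathbb E\hat z=\tau$, and $\mathbb E[\operatorname{tr}(H\hat z)^2]\le3\|H\|_2^2$ for traceless Hermitian $H$ [HKP20]. Splitting off the trace gives the bound $6\|H\|_2^2$ for every Hermitian $H$. Set

$$c_a(z)=\operatorname{tr}(W_a^T\hat z),\qquad O(z)=\sum_ac_a(z)O_a.$$

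By (4.1), $\mathbb E[c(z)c(z)^T]\preceq24I$ for every $\tau$. Also $\|c(z)\|_2\le2\|\hat z\|_2\le3d$.

For $s\in J$, let $\alpha_s$ be the joint state of $(z_s,Y,M)$. Let $\beta_s$ have the same marginals on $(z_s,Y)$ and $(Y,M)$, with $z_s$ and $M$ independent given $Y$. Then $D(\alpha_s\|\beta_s)=e_s$, and

$$\sum_{s\in J}\mathbb E_{\alpha_s}O(z)=F_J,\qquad\sum_{s\in J}\mathbb E_{\beta_s}O(z)=F_J^Y,\qquad\mathbb E_{\beta_s}O(z)^2\le24F_J.\tag{A.2}$$

The first identity is (4.2). For the second, let $p(y)$ be the law of the record. Given $Y=y$, the means of $c_a(z_s)$ and $O_a$ are $\partial_{s,a}p(y)/p(y)$ and $\sum_{t\in J}\partial_{t,a}p(y)/p(y)$, respectively. The inequality follows by applying the bound on $\mathbb E[cc^T]$ conditionally on $Y$.

**Truncation.** Fix $z$ and let $w=\sum_ac_a(z)W_a$. Then $\|w\|_2\le6d$, $\operatorname{tr}(\rho w)=0$, and $\operatorname{tr}(\rho w^2)\le54d$.

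In the state $\sigma$, the observable $X(z)=\sum_ac_a(z)X_a$ is a sum of at most $m$ independent copies of $w$. By Bernstein's inequality, its absolute value exceeds $b=C_1(m+d)\ell$ with probability at most $(2dn)^{-20}$, for a suitable constant $C_1$.

Split $X(z)=X^{\le}+X^{>}$ spectrally at absolute value $b$. Put $O^{\le}=\mathcal R^\dagger(X^{\le})$ and $O^{>}=\mathcal R^\dagger(X^{>})$. The map $\mathcal R^\dagger$ is unital and completely positive. Thus $\|O^{\le}\|_\infty\le b$, and the Kadison–Schwarz inequality gives

$$\operatorname{tr}\big(\omega(O^{>})^2\big)\le\operatorname{tr}\big(\sigma(X^{>})^2\big)\le(6dn)^2(2dn)^{-20}.$$

Because $zz^\dagger\preceq I$, the densities of both $\alpha_s$ and $\beta_s$ with respect to $dz$ are at most $d\,\omega$. Hence $O^{>}$ has second moment at most $n^{-2}$ under both.

**Conclusion.** Apply Lemma A.1 to $O^{\le}$, add back $O^{>}$, and sum over $s\in J$. With $e_J=\sum_{s\in J}e_s$, equation (A.2) and Cauchy–Schwarz give

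$$F_J\le F_J^Y+2\sqrt{m\,e_J\,(48F_J+2)}+b\,e_J+2.$$

The inequality $2\sqrt{xy}\le96x+y/96$ lets us absorb $F_J/2$ into the left side. We obtain

$$F_J\lesssim F_J^Y+(m+d)\,\ell\,e_J+1.$$

Finally, $\sum_JF_J^Y\le\sum_{s,t}|g_{st}^Y|\lesssim n\sqrt{q\ell}$ by Theorem 4.1(a). Summing over blocks completes the proof. ∎
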